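# Short Cliques in the School Choice Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome of the Student Optimal Stable Mechanism (SOSM) can be improved by letting cliques of students exchange seats. We determine how long these cliques must be in a market with $n$ students, $n$ one-seat schools, and independent, uniformly random preferences and priorities. Suppose that a clique may contain at most $c\ln n/\ln\ln n$ students, with $c$ fixed. The following statements hold with high probability. If $c<1$, no sequence of cliques moves more than $n^{c+o(1)}$ students, and the average rank remains $(1+o(1))\ln n$. If $c>1$, some sequence brings the average rank to within $o(1)$ of its minimum over all matchings, which is bounded. If $c>1$ and each student may trade at most a fixed number $t$ of times, the best average rank is $(\ln n)^{\max\{0,\,1-t(1-1/c)\}+o(1)}$. The positive results are existence results and do not provide an efficient algorithm.

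## 1. Introduction

A school district that assigns seats by deferred acceptance respects every priority, but it may leave groups of students who would all gain by exchanging seats. Aksoy, Azzam, Coppersmith, Glass, Karaali, Zhao and Zhu [1] call such groups *trading cliques*. Their Trading Adjusted Deferred Acceptance Mechanism (TADAM) starts from the SOSM matching and carries out one clique after another. They show that, for strict preferences, every Pareto improvement of the SOSM matching can be reached in this way.

This result allows cliques of any length. An exchange between two families is easy to arrange, while a long cycle fails if any one family withdraws. We therefore ask how much of the gain survives a limit on length. Inspecting the short cliques of the SOSM matching does not settle the question, because each trade can create new cliques.

We find a sharp threshold in uniformly random markets. Below length $\ln n/\ln\ln n$, trade accomplishes almost nothing, however many rounds are allowed. Just above it, trade can do asymptotically as well as a district that ignores the priorities altogether. To achieve this, students must be allowed to trade repeatedly, and we determine what each additional trade is worth.

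In §§1.1–1.3 we fix notation, review earlier work and state the main theorem. In §2 we prove the lower bounds, and in §3 the upper bounds. Two supporting proofs are in the Appendix.

### 1.1 Notation and basic terms used

There are $n$ students and $n$ schools, each with one seat. Preferences and priorities are strict, complete and reported truthfully. In the **random problem** all $2n$ orders are independent and uniform.

Let $\varphi_i(s)$ be student $i$'s rank of school $s$, and call $\varphi_i(s)-1$ its **cost** for her. As in [1], the **preference index** of a matching $M$ is
$$\mu(M)=\sum_i\big(\varphi_i(M[i])-1\big).$$
The average rank is thus $1+\mu(M)/n$.

A **clique of length $k$** is a cyclic sequence of $k$ distinct students, each of whom prefers the current school of the next to her own. Carrying it out gives each of them that school, and counts as $k$ **moves**. An **$L$-run** is a sequence of cliques of length at most $L$, carried out one after another from the SOSM matching $M_S$.

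We write $\lambda=\ln n$, and **whp** means with probability tending to $1$. A count is **negligible** if, for every fixed $a$, it is whp at most $n\lambda^{-a}$. Multiplying by a fixed power of $\lambda$ preserves negligibility.

### 1.2 Background

We use the following results about the random problem.

- The expected number of stable matchings is $O(n\ln n)$, and $\mu(M_S)/(n\ln n)\to1$ in probability (Pittel [11]).
- The largest rank that a student receives in $M_S$ is whp $O(\ln^2n)$ (Pittel [12]).
- The minimum $\mu_{\min}$ of the index over all perfect matchings has expectation $O(n)$ (Nikzad [9]).

Also $\mu_{\min}\ge n/3$ whp, since only $(1-1/e+o(1))n$ schools are somebody's first choice.

The closest earlier work is that of Ortega, Ziegler, Arribillaga and Zhao [10]. They prove that almost all students can simultaneously improve on SOSM in the random problem, with no restriction on the length of the cycles. We also recall a preprint of Ortega, Zhao and Ziegler that bounds the average rank of efficiency adjusted deferred acceptance by $O(\ln\ln n)$. We have not been able to recheck it and do not use it.

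Pittel [13] studies random matchings that admit no pairwise exchange. Limits on cycle length are familiar from kidney exchange [14], and covering a sparse random graph by short cycles is studied in [7]. Our upper bounds use the spread method of [2, 4], in the form given in [8].

The following problem, $SCP_1$, shows why repeated trade matters:
$$\begin{array}{ll}
i_1: s_3\succ s_2\succ s_1\succ s_4 \qquad& i_3: s_2\succ s_3\succ s_1\succ s_4\\
i_2: s_1\succ s_2\succ s_3\succ s_4 & i_4: s_1\succ s_2\succ s_3\succ s_4 .
\end{array}$$
For $k\le3$, school $s_k$ ranks $i_k$ first and $i_4$ second. SOSM assigns $i_k$ to $s_k$ and has index $7$. The only clique of length two is $(i_1,i_2)$, which lowers the index to $5$. It also creates the clique $(i_1,i_3)$, which lowers the index to $3$.

### 1.3 Limiting the length of a clique

Let $\mu_L$ be the least index reached by an $L$-run. Let $\mu_{L,t}$ be the least index reached by an $L$-run in which each student moves at most $t$ times.

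**Theorem 1.1.** *In the random problem, fix $c>0$ and let $L=\lfloor c\ln n/\ln\ln n\rfloor$. The following hold whp.*

1. *If $c<1$, every $L$-run has at most $n^{c+o(1)}$ moves, and $\mu_L=(1+o(1))\,n\ln n$.*
2. *If $c>1$, then $\mu_L=(1+o(1))\,\mu_{\min}=\Theta(n)$.*
3. *If $c>1$, $t\ge1$ is fixed and $\alpha=1-t(1-1/c)$, then*
$$\mu_{L,t}=\begin{cases}n(\ln n)^{\alpha+o(1)}&\text{if }\alpha\ge0,\\ \Theta(n)&\text{if }\alpha<0.\end{cases}$$

Thus each additional trade per student divides the best average rank by about $(\ln n)^{1-1/c}$, until that rank is bounded.

## 2. What short cliques cannot do

In §§2.1 we collect some properties of the SOSM matching. We count runs in §§2.2, and refine the count for a bounded number of trades in §§2.3.

### 2.1 Scores and the SOSM matching

Generate the orders from independent uniform **scores** $X_{is},Y_{is}\in[0,1]$. Student $i$ prefers schools with smaller $X_{is}$, and school $s$ favors students with smaller $Y_{is}$. Let $x_i$ be student $i$'s score for her SOSM school.

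The **runner-up** at $s$ is the student of highest priority among those who prefer $s$ to their SOSM school. Let $z_s$ be her $Y$-score, with $z_s=1$ if there is no such student. A pair $(i,s)$ is **special** if $i$ is assigned to $s$ or is its runner-up. Put $\zeta=(\ln\lambda)^2/\lambda$.

**Proposition 2.1.** *The following hold whp.*

*(a) $\sum_i x_i\le2\lambda$ and $\max_i x_i\le\lambda^3/n$.*

*(b) The number of schools with $z_s>\zeta$ is negligible.*

*(c) For any given $a=a(n)\ge1$, at most $3na\zeta$ special pairs have $X_{is}\le a/n$.*

*(d) For an absolute constant $C$, whenever the students of a set $D$ receive schools with $X$-scores $v_i$, their total cost is at most $2n\sum_{i\in D}v_i+C\sqrt{n|D|}$.*

*Proof.* (a) Given the orders, the $x_i$ are independent order statistics. At rank $k$ the mean is $k/(n+1)$ and the variance is at most $k/n^2$. The first claim follows from [11] and Chebyshev's inequality. Whp every student has at least $\lambda^3/2$ scores below $\lambda^3/n$, so the second follows from [12].

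(b) We use the deferred decisions method of Wilson and Knuth [6]. At each step an unassigned student draws a uniform school and a uniform priority score. She applies unless she has applied there before, in which case the step is wasted. The process cannot stop until every school has been drawn, so whp it lasts at least $n\lambda/2$ steps.

While nobody has made more than $\lambda^3$ applications, a step is wasted with probability at most $\lambda^3/n$. Hence whp at most $\lambda^5$ of the first $n\lambda/2$ steps are wasted. In those steps, a given school is drawn with a score below $\zeta$ fewer than twice with probability $\exp(-(1/2+o(1))(\ln\lambda)^2)$. A school with two such applicants has $z_s\le\zeta$.

(c) If $z_s\le\zeta$, both special pairs at $s$ have $Y_{is}\le\zeta$. Whp at most $2na\zeta$ pairs satisfy both $X_{is}\le a/n$ and $Y_{is}\le\zeta$. Now apply (b).

(d) Let $G_i=\sup_{v\ge0}\big(|\{s:X_{is}<v\}|-2nv\big)$. These variables are independent, and for $g\ge1$,
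$$\Pr(G_i>g)\le\sum_{g\le k\le n}\Pr\big(\mathrm{Bin}(n,k/2n)\ge k\big)\le\sum_{k\ge g}(e/4)^{k/2}.$$
So $\sum G_i^2=O(n)$ whp, and the claim follows from the Cauchy–Schwarz inequality. ∎

### 2.2 Counting runs

**Theorem 2.2.** *In the random problem, whp, for every $L\ge2$ every $L$-run has at most $7L(2\ln n)^L$ moves.*

In particular, any sequence of pairwise exchanges helps only $O(\ln^2n)$ students.

*Proof.* Fix a matching $M$. Condition on the scores $x_i,y_s$ of its pairs, with $x$ satisfying Proposition 2.1(a), and on its stability. The other pairs are then independent, and $X_{is}$ has density
$$\frac{1-y_s}{1-x_iy_s}\le1\qquad\text{on }[0,x_i).$$
There are $O(n\lambda)$ stable matchings in expectation. It therefore suffices to show that a long run from $M$ has conditional probability $o(1/(n\lambda))$, uniformly in the conditioning.

Suppose that student $i$ moves $t_i$ times, and let $N=\sum t_i$. Define a permutation $\sigma$ of the pairs $(i,a)$, $1\le a\le t_i$, by setting $\sigma(i,a)=(j,b)$ when $i$'s $a$-th move takes the seat that $j$ gives up in her $b$-th move. The cycles of $\sigma$ are the cliques.

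The **record** $((t_i),\sigma)$ determines the school received at every move. Indeed, the seat given up at $(j,b)$ is $M[j]$ if $b=1$, and otherwise is the seat received at the earlier move $(j,b-1)$.

For a record to occur, each student $i$ must give decreasing scores below $x_i$ to $t_i$ specified distinct schools. This has probability at most $\prod x_i^{t_i}/t_i!$.

Let $p_N$ be the proportion of permutations of $N$ elements with no cycle longer than $L$. Considering the cycle through one element gives $Np_N=p_{N-1}+\dots+p_{N-L}$ for $N\ge L$. By induction, $p_N\le1/\lfloor N/L\rfloor!$. The expected number of records with $N$ moves that occur is therefore at most
$$N!\,p_N\sum_{\sum t_i=N}\prod_i\frac{x_i^{t_i}}{t_i!}=p_N\Big(\sum_i x_i\Big)^N\le\frac{(2\lambda)^N}{\lfloor N/L\rfloor!}.$$

Put $B=(2\lambda)^L$ and $q=\lfloor N/L\rfloor$. If $N>7LB$, then $q\ge6B$ and the bound is at most $B(eB/q)^q\le B2^{-q}$. The sum over these $N$ is at most $2LB\,2^{-6B}$. Since $B\ge4\lambda^2$, the further sum over $L\ge2$ is $e^{-\Omega(\lambda^2)}$. ∎

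For $L$ as in Theorem 1.1 we have $7L(2\lambda)^L=n^{c+o(1)}$. Each student's initial cost is whp $O(\lambda^2)$, so part 1 follows.

### 2.3 Few trades per student

We now prove the lower bound in part 3. If $\alpha\le0$, it follows from $\mu_{\min}\ge n/3$. Otherwise fix $0<\beta'<\beta<\alpha$ and $0<\eta<(\alpha-\beta)/4$.

Suppose that a run ends with index at most $n\lambda^{\beta'}$. Then all but $o(n)$ students end with rank at most $\lambda^\beta/2$. Whp all but $o(n)$ students have that many scores below $\lambda^\beta/n$. By Proposition 2.1(c), only $o(n)$ students start below this score. Hence there is a set $D$ of at least $(1-\eta)n$ students who move and end below $\lambda^\beta/n$.

Condition as in Theorem 2.2. Since $n/2\le N\le tn$, the number of choices of $\sigma$ is at most
$$N!/\lfloor N/L\rfloor!\le w^N,\qquad\text{where } w=n\lambda^{-1/c+o(1)}.$$
Put $g_i=1+wx_i$. Then $g_i\le\lambda^3$, and the arithmetic–geometric mean inequality gives $\prod g_i\le\lambda^{(1-1/c+o(1))n}$. For fixed $D$ and $(t_i)$, the expected number of such records is at most
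$$\prod_{i\in D}\frac{w\lambda^\beta}{n}(wx_i)^{t_i-1}\prod_{i\notin D}(wx_i)^{t_i}
\le\Big(\frac{w\lambda^\beta}{n}\Big)^{|D|}\lambda^{3\eta n}\prod_i g_i^{t-1}
\le\lambda^{(\beta-\alpha+4\eta+o(1))n}.$$
There are at most $(2t+2)^n$ choices of $D$ and $(t_i)$, so the total is $\lambda^{-\Omega(n)}$. As before, we may sum over stable matchings. Thus $\mu_{L,t}>n\lambda^{\beta'}$ whp. ∎

## 3. Trading cliques above the threshold

The idea is to fix a nearly optimal target matching and to let most students move straight to their targets. The remaining students, the *helpers*, move several times and close these moves into short cliques. The difficulty is that the helpers must also finish at good schools. We therefore choose all rounds together, from a family of schedules too spread out for the random preferences to avoid.

In §§3.1 and §§3.2 we prepare the target and the helpers' trades. We describe the schedule in §§3.3 and evaluate it in §§3.4.

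### 3.1 Fresh randomness and a target

Let $\mathcal F$ record $M_S$, the runners-up, and the scores of all special pairs.

**Proposition 3.1.** *Given $\mathcal F$, the scores $X_{is}$ of the nonspecial pairs are independent, with densities between $1-z_s$ and $1$ on $[0,x_i)$.*

*Proof.* A stable matching is student optimal exactly when there is no cycle of students, each the runner-up at the school of the next. This is the stable improvement cycle criterion [3] for strict priorities. So, given the recorded data, the only condition on a nonspecial pair is $(X_{is},Y_{is})\notin[0,x_i)\times[0,z_s)$. The density is $(1-z_s)/(1-x_iz_s)$. ∎

Fix $\gamma\in(0,1)$ and $\delta\in(0,1/4]$, and put $K=\lceil(\ln\lambda)^6\rceil$. We condition on an $\mathcal F$ satisfying Proposition 2.1(a)–(c), with $a=2K$ and $a=\lambda^\gamma$ in (c). We name each school after its SOSM student.

Student $i$ and her school are **frozen** if $z_i>\zeta$ or $x_i\le2K/n$. There are $O(nK\zeta)$ frozen students. They will not move, and by Proposition 2.1 their total cost is $o(n)$.

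Let $V$ be the set of the other students, and let $n'=|V|$. A student in $V$ is **flexible** if $x_i\ge\lambda^\gamma/n$. At most $3n\lambda^\gamma\zeta=n\lambda^{-\Omega(1)}$ students of $V$ are not flexible.

For each $(i,s)\in V\times V$, take an independent Poisson process of intensity $1-\zeta$ on $[0,\infty)$. If the pair is nonspecial and has exactly one point in $[0,x_i)$, let $X_{is}$ be that point. This accounts for density $(1-\zeta)e^{-(1-\zeta)x_i}$ on $[0,x_i)$. By Proposition 3.1, we obtain the correct law of $X_{is}$ by otherwise making an independent **residual draw**, whose density on $[0,x_i)$ is at most $2\zeta$.

Call a pair **spoiled** if it has two or more points in $[0,x_i)$, or is special and has a point there. The expected number of spoiled pairs is $O(\lambda^6)$.

Color each point blue with probability $\delta$ and red otherwise. The two colors form independent processes.

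**Proposition 3.2.** *There are numbers $\psi_n=O(n)$, with $\psi_n\le\mu_{\min}+o(n)$ whp, and a uniformly distributed permutation $\tau$ of $V$, independent of the blue points, with the following property. Whp, outside a negligible set of students, each $i\in V$ prefers school $\tau(i)$ to her own, and the total cost of these assignments is at most $\psi_n+C\delta n$. Here $C$ is an absolute constant.*

The proof is in the Appendix. We call $\tau(i)$ the **target** of $i$, and call the students of the negligible set **exceptional**.

### 3.2 Plans

Suppose that $h$ students hold one **token** each, and that $\ell$ divides $h$. Let $\mathcal C$ be the set of permutations of these students whose cycles all have length $\ell$.

A **plan** is a sequence $\pi_1,\dots,\pi_t\in\mathcal C$. In round $r$, student $i$ takes the token held by $\pi_r(i)$. A plan is **good** if no cycle of $\pi_r$ shares three students with a cycle of $\pi_{r+1}$, for any $r<t$. A uniform plan fails to be good with probability at most $th^3(\ell/h)^4=t\ell^4/h$.

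Consider $m$ arcs that form $p$ disjoint paths and $y$ disjoint cycles. For uniform $\pi\in\mathcal C$,
$$\Pr(\pi\text{ contains these arcs})\le e^{2m}h^{y-m}.\tag{3.1}$$
To see this, generate $\pi$ by cutting a random ordering into blocks of length $\ell$. The position of one vertex in each component determines the positions of all $v=m+p\le2m$ vertices. The probability is therefore at most $h^{p+y}(h-v)!/h!\le h^{p+y}(e/h)^v$.

Each completed cycle in (3.1) thus costs a factor $h$. The next proposition shows that, over several rounds, we need only pay for cycles that are almost entirely prescribed both before and after the exchange.

**Proposition 3.3.** *Suppose that $\ell\ge4$, $\ln h\le\ell^{3/2}$ and $t\ell^4/h\le1/2$. Let $Q$ be a set of prescriptions of the form "student $i$ holds token $s$ after round $r$", of which $q_r$ concern round $r$. A uniform good plan satisfies $Q$ with probability at most*
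$$\Big(\frac{e^{6t}}h\Big)^{|Q|}h^{\,\Delta/(\ell-\sqrt\ell)},\qquad\text{where }\ \Delta=q_1+\sum_{r=1}^{t-1}\min(q_r,q_{r+1}).$$

*Proof.* We may assume that $Q$ is nonempty and consistent. Let $T$ be the set of tokens it mentions, so $|T|\le|Q|$.

A **position** is a pair $(r,s)$ with $0\le r\le t$ and $s\in T$. The holders at $r=0$ are known, and $Q$ prescribes $|Q|$ more. The other $f=t|T|-|Q|$ positions are **free**. A **filling** is an assignment of holders to all positions that arises from some good plan satisfying $Q$.

A filling specifies $|T|$ arcs of each $\pi_r$. Let $y\le t|T|/\ell$ be the total number of cycles that these arcs complete. By (3.1), a uniform plan produces the filling with probability at most
$$e^{2t|T|}h^{y-f-|Q|}.\tag{3.2}$$

A completed cycle of round $r$ occupies $\ell$ positions at time $r-1$ and $\ell$ at time $r$. Call it **heavy** if fewer than $\sqrt\ell$ of these are free. Cycles of the same round use different tokens, so there are at most $\Delta/(\ell-\sqrt\ell)$ heavy cycles.

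Form a multigraph whose vertices are the completed cycles and one extra vertex $*$. A free position that lies in two completed cycles is an edge between them. A free position that lies in exactly one joins that cycle to $*$. Choose a spanning forest $Z$, regarded as a set of free positions.

The number of components not containing $*$ is $y-|Z|$. By goodness, two cycles are joined by at most two edges. So each of these components either contains a heavy cycle or has at least $\sqrt\ell/2$ vertices. Hence
$$y-|Z|\le\frac{\Delta}{\ell-\sqrt\ell}+\frac{2t|T|}{\ell^{3/2}}.\tag{3.3}$$

We claim that no other filling agrees with this one outside $Z$. Take a leaf of the forest other than $*$. The two fillings agree at all but one position of that cycle. They therefore share a path of $\ell-1$ arcs and one end of the remaining arc. Every cycle of a permutation in $\mathcal C$ has length $\ell$, so they share the other end too. Deleting the leaf and repeating proves the claim.

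Thus at most $h^{f-|Z|}$ fillings have a given $Z$, and the sum of $h^{|Z|-f}$ over all fillings is at most $2^f$. By (3.2), (3.3) and $\ln h\le\ell^{3/2}$, a uniform plan is good and satisfies $Q$ with probability at most
$$(2^te^{4t}/h)^{|Q|}\,h^{\Delta/(\ell-\sqrt\ell)}.$$
Conditioning on goodness at most doubles this. ∎

Suppose that $\theta\ge0$ and $(t-1)\theta\le1$. Then $\min(q_r,q_{r+1})\le r\theta q_r+(1-r\theta)q_{r+1}$, and so
$$\Delta\le(1+\theta)\sum_{r<t}q_r+\big(1-(t-1)\theta\big)q_t.\tag{3.4}$$
This inequality shifts the price of short cycles from the last round, which determines welfare, to the earlier rounds.

We also need a weighted form of the spread lemma. The argument is that of [2, 4, 8], and we include it in the Appendix for completeness.

**Proposition 3.4.** *Let $\nu$ be a probability measure on subsets of size at most $m$ of a finite set. Suppose that $\nu\{B:B\supseteq Q\}\le\prod_{e\in Q}\kappa_e$ for all $Q$, where $\kappa_e>0$. Let $W_1,\dots,W_J$ be independent random sets, each containing each $e$ independently with probability $p_e\ge64\kappa_e$. With probability at least $1-J2^{J+2-m/2^J}$, some $B$ in the support of $\nu$ satisfies*
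$$|B\setminus(W_1\cup\dots\cup W_j)|\le m/2^j\qquad\text{for all }j\le J.$$

### 3.3 Description of the trading schedule

Let $c>1$. Fix integers $t,b\ge1$ and constants satisfying
$$\theta\ge0,\qquad(t-1)\theta\le1,\qquad1+\theta<c_1<c,\qquad(1+\theta)/c_1<\gamma<1.$$
Put
$$\ell=\Big\lfloor\frac{c_1\lambda}{\ln\lambda}\Big\rfloor,\qquad u=1+\Big\lfloor\frac{2(b-1)c_1}{c-c_1}\Big\rfloor,\qquad R=u+t-1.$$
Given $\tau$, we draw a random schedule of $R$ rounds without looking at the blue points.

- **Step 1: Helpers.** Along each cycle of $\tau$, divide the flexible students into consecutive groups of $b$, leaving fewer than $b$ over. Discard fewer than $\ell$ groups, so that the number $h$ of groups is divisible by $\ell$. Choose one **helper** from each group, uniformly and independently. Whp $\tau$ has $O(\lambda)$ cycles, so $h=(1-o(1))n/b$.

- **Step 2: Chains.** The **chain** of helper $j$ consists of $\tau^{-1}(j),\tau^{-2}(j),\dots$, stopping just before a helper is reached. Assign each chain to one of the rounds $1,\dots,u$. Do this greedily, so that in each round the chains of length at most $K$ have total length at most $(n'-h)/u+K$.

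- **Step 3: Trades among helpers.** Helper $j$ starts with token $j$, which stands for her school. The helpers pass tokens according to $u-1$ independent uniform permutations in $\mathcal C$, followed by an independent uniform good plan of $t$ rounds.

- **Step 4: Inserting the chains.** In the round assigned to a nonempty chain $j$, its first member takes school $j$, its second member takes the school of the first, and so on. The helper who receives token $j$ takes the school of the last member. From then on, token $j$ stands for that school.

Each cycle of helpers, together with its inserted chains, is one cyclic **exchange**. Each chain member moves once, to her target.

### 3.4 Properties of the schedule

We show that almost all exchanges are short, and that for some schedule almost all of them are cliques.

**Few students lie in long chains.** A student $i$ has a helper among $\tau(i),\dots,\tau^K(i)$ unless one of the following holds:

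- her cycle has length at most $K$;
- fewer than $2b$ of these $K$ students are flexible;
- one of them is flexible but belongs to no group.

Since $\tau$ is uniform, the first case concerns $K$ students in expectation, and the second has probability $\lambda^{-\Omega(K)}$. The third concerns $O(K\lambda)$ students whp.

In a chain of length $k>K$, exactly $k-K$ students have no helper within $K$ steps. It follows that only negligibly many students lie in chains longer than $K$ or in cycles of $\tau$ without a helper. This bound holds for every choice of helpers.

**Few exchanges are too long.** In each round $r\le u$, the tokens of a randomly chosen cycle form a uniform $\ell$-subset. Counting only chains of length at most $K$, the expected number of students inserted into that cycle is at most
$$\ell\Big(\frac{b-1}u+o(1)\Big)\le\Big(\frac12+o(1)\Big)(L-\ell).$$
By Hoeffding's inequality for sampling without replacement [5], this number exceeds $L-\ell$ with probability $e^{-\Omega(\ell/K^2)}$.

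By Markov's inequality, we may therefore condition on an event of probability at least $1/2$ on which negligibly many exchanges are longer than $L$. Let $\nu$ be the resulting law of the set
$$B=\{(r,i,s):\text{ helper }i\text{ receives school }s\text{ in round }r\},\qquad|B|=Rh.$$

**The measure $\nu$ is spread.** Fix a consistent set $Q$ of triples, with $q_r$ in round $r$. The students named in round $R$ are all helpers with probability at most $b^{-q_R}$. Given the helpers, each triple either is impossible or prescribes the holder of one token.

Apply (3.1) successively to the first $u-1$ rounds, where $y\le q_r/\ell$. Then apply Proposition 3.3 and (3.4) to the last $t$ rounds. Allowing a factor $2$ for the conditioning, we obtain $\nu\{B\supseteq Q\}\le\prod_r\kappa_r^{q_r}$, where
$$\kappa_r=\frac{\lambda^{(1+\theta)/c_1+o(1)}}n\quad(r<R),\qquad
\kappa_R=\frac{2e^{6t}}{bh}\,h^{(1-(t-1)\theta)/(\ell-\sqrt\ell)}.\tag{3.5}$$

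**Some schedule nearly fits the preferences.** Put $J=\lceil(\ln\lambda)^2\rceil$ and $w=128\kappa_R/\delta$. For $r<R$, divide the interval
$$\Big[\frac{(R-r)\lambda^\gamma}{Rn},\ \frac{(R-r+1)\lambda^\gamma}{Rn}\Big)$$
into $J$ equal **windows**. For round $R$, use the windows $[(j-1)w,jw)$, $1\le j\le J$. Since $Jw<\lambda^\gamma/(Rn)$ for large $n$, later rounds have lower windows. All windows lie below the initial score of every flexible student.

Let $W_j$ contain $(r,i,s)$ when $(i,s)$ has a blue point in the $j$-th window of round $r$. These events are independent of each other and of $\tau$. By the choice of $\gamma$ and $w$, each has probability at least $64\kappa_r$. Proposition 3.4 therefore gives, whp, a schedule with
$$|B\setminus(W_1\cup\dots\cup W_j)|\le Rh/2^j\qquad\text{for all }j\le J.\tag{3.6}$$

**The schedule contains an $L$-run.** Call an exchange **faulty** if any of the following holds:

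- it is longer than $L$;
- it contains an exceptional chain member;
- one of its helper moves uses a spoiled pair or lies in no $W_j$.

Negligibly many exchanges are faulty. Cancel them, and then cancel every exchange that shares a student with an earlier cancelled exchange.

Only helpers move twice, and each helper moves in every round. So one faulty exchange causes at most $(\ell+1)^R$ cancellations. Apart from the members of long chains, an exchange has at most $\ell(K+1)$ students. As $R$ is fixed, negligibly many students are affected.

Every student in a surviving exchange has made all her earlier scheduled moves, and so holds the required seat. Each surviving move lowers the mover's score. The surviving exchanges thus form an $L$-run with at most $R$ moves per student.

*Proof of the upper bounds in Theorem 1.1.* Frozen students, students affected by cancellations, and students in cycles without a helper have total cost $o(n)$, since nobody ends worse off than in $M_S$. The remaining chain members have total cost at most $\psi_n+C\delta n$.

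A helper whose last move lies in $W_j$ ends with score below $jw$. By (3.6), the final scores of the unaffected helpers sum to at most
$$w\sum_{j\ge0}\min(h,Rh/2^j)\le wh(3+\log_2R).$$
By Proposition 2.1(d), whp the run ends with index at most
$$\psi_n+C'n\Big(\delta+\frac1{\sqrt b}+\frac{h\kappa_R\ln(2R)}\delta\Big),\tag{3.7}$$
where $C'$ is an absolute constant.

For part 3, take $b=1$ and $\delta=1/4$, so that $R=t$.

- If $\alpha<0$, then $t/(t-1)<c$, and we may take $\theta=1/(t-1)$. Then $h\kappa_R=2e^{6t}$, and (3.7) is $O(n)$.
- If $\alpha\ge0$, then $(t-1)(c-1)\le1$, so we may take $\theta$ and $c_1$ arbitrarily close to $c-1$ and $c$. By (3.5), $h\kappa_R=\lambda^{(1-(t-1)\theta)/c_1+o(1)}$, and this exponent approaches $\alpha$.

For part 2, fix $t>c/(c-1)$, $\theta=1/(t-1)$ and $c_1$. Then $h\kappa_R=2e^{6t}/b$ and $R=O(b)$. Given $\varepsilon>0$, choose $\delta$ small and then $b$ large, so that (3.7) is at most $\psi_n+\varepsilon n$. The claim follows, because $\psi_n=O(n)$ and whp $\psi_n\le\mu_{\min}+o(n)$ and $\mu_L\ge\mu_{\min}\ge n/3$. ∎

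## 4. Conclusion

In the random problem, the welfare gains of TADAM cannot be obtained from pairwise exchanges, from cliques of any fixed length, or even from cliques of length $0.99\ln n/\ln\ln n$. Cliques of length $1.01\ln n/\ln\ln n$ suffice for an asymptotically minimal preference index. Above the threshold, longer cliques and more trades per student substitute for each other at the rate given by Theorem 1.1.

Our results are asymptotic, and they concern balanced markets with one seat per school. We have not treated $c=1$, larger schools or correlated preferences. We also do not show that the final matching can be made exactly Pareto efficient. Finally, the schedule of §3 is chosen with knowledge of all rounds at once, and we do not know whether a comparable one can be found in polynomial time.

## Appendix A. Proofs of Propositions 3.2 and 3.4

### A.1 The target

Let each student of $V$ order the schools of $V$ by their first red points. These **red orders** are independent and uniform. The **red cost** of a school is its red rank minus one.

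Let $\tau$ minimize the sum of the red costs, each truncated at $K$, with ties broken uniformly. By symmetry among the schools, $\tau$ is uniform. It is independent of the blue points.

**The red cost of $\tau$.** Let $\psi_m$ be the expected truncated optimum for $m$ students with uniform orders on $m$ schools, using the same $K$. Then $\psi_n\le\mathbb E\mu_{\min}=O(n)$.

Changing one order changes the truncated optimum by at most $K$, so its variance is at most $mK^2$. In particular $\psi_n\le\mu_{\min}+o(n)$ whp.

Deleting $n-n'$ students and $n-n'$ schools, and rematching those who lose a partner, shows that
$$\psi_{n'}\le\psi_n+K(n-n')=\psi_n+o(n).$$
So whp the truncated red cost of $\tau$ is at most $\psi_n+o(n)$.

**Truncation is rare.** Put $\eta=e^{-(\ln\lambda)^2}$ and $k=\lceil(\ln\lambda)^3\rceil$. Join each student to her first $k$ red choices. We claim that whp there is an edge between any set $A$ of students and any set $D$ of schools such that
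$$a:=\min(|A|,|D|)\ge\eta n'\qquad\text{and}\qquad|A|+|D|\ge n'-a.$$
For each $a$ there are at most $2(e/\eta)^{3a}$ such pairs, since the larger set omits at most $2a$ elements. The larger set also has at least $n'/3$ elements, so a given pair has no edge with probability at most $e^{-ka/3}$. A union bound proves the claim.

Keep only the pairs of $\tau$ with red cost below $K$. Suppose that this leaves a set $A_0$ of at least $\eta n'$ students unmatched. Let $D_j$ be the set of schools not adjacent to $A_j$. Let $A_{j+1}$ consist of $A_0$ and the partners of the schools outside $D_j$.

Until an unmatched school is reached, we have $|D_j|\ge\eta n'$. For $j\ge1$ the claim then gives
$$|A_{j+1}|-|A_j|=|D_{j-1}|-|D_j|=|A_0|+n'-|D_j|-|A_j|>\min(|A_j|,|D_j|).$$
Each step therefore doubles the student set or halves the school set. So there is an augmenting path with $O(\ln(1/\eta))$ edges.

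This path adds red cost $O((\ln\lambda)^5)$ and saves $K$, which contradicts the optimality of $\tau$. Hence fewer than $\eta n'$ students have red cost $K$ or more.

**The true cost of $\tau$.** Let $v_i$ be the first red point of $(i,\tau(i))$. Declare $i$ exceptional if her red cost is at least $K$, if $v_i\ge2K/n$, or if the pair is spoiled.

A student has fewer than $K$ schools with a red point below $2K/n$ with probability $e^{-\Omega(K)}$. So negligibly many students are exceptional. All others satisfy $X_{i\tau(i)}=v_i<x_i$.

For a nonexceptional $i$, each school that she prefers to $\tau(i)$ is of one of three kinds:

1. It has a red point below $v_i$. Such schools are counted in her red cost.
2. It forms a special pair with her. By Proposition 2.1(c), these number $o(n)$ in total.
3. It is frozen, or has a blue point below $v_i$, or has a residual draw below $v_i$.

Given the red points, and provided $v_i<2K/n$, the expected number of nonspecial pairs of the third kind is at most $(\delta+o(1))nv_i$. Given the red orders and $\tau$, a target of red rank $j\le K$ has $\mathbb Ev_i\le2j/n$.

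Set the count of the third kind to zero when $j>K$ or $v_i\ge2K/n$. Given the red orders and $\tau$, these counts are independent across students, with means at most $3\delta j$ and second moments $O(K^2)$. By Chebyshev's inequality, their sum is whp at most $3\delta(\psi_n+n)+o(n)$. Adding the three kinds proves Proposition 3.2. ∎

### A.2 The spread lemma

Write $m_j=m/2^j$, $\kappa^Q=\prod_{e\in Q}\kappa_e$ and $p^Q=\prod_{e\in Q}p_e$. Call a set **$j$-reduced** if it equals $B\setminus(W_1\cup\dots\cup W_j)$ for some $B$ in the support of $\nu$ that satisfies the first $j$ required inequalities.

Starting from $\nu_0=\nu$, we construct probability measures $\nu_j$ on $j$-reduced sets such that
$$\nu_j\{F\supseteq Q\}\le2^j\kappa^Q\qquad\text{for all }Q.$$
The existence of $\nu_J$ proves the proposition.

Fix $W_1,\dots,W_j$. Draw $F\sim\nu_j$ independently of $W=W_{j+1}$, and put $U=F\cup W$. Then draw $F'\subseteq U$ with probability $\nu_j(F')/\big(p^{F'}\Lambda(U)\big)$, where
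$$\Lambda(U)=\sum_{G\subseteq U}\nu_j(G)/p^G.$$
The law of $U$ has density $\Lambda$ with respect to the law of $W$. Hence $\Pr(\Lambda(U)\le2^{-m_j})\le2^{-m_j}$.

For fixed $F$ and $G$ we have $\Pr(G\subseteq U)/p^G=1/p^{F\cap G}$. Grouping the sets $G$ by $Q=F\cap G$ gives
$$\Pr\big(|F\cap F'|>m_j/2\big)\le2^{-m_j}+2^{m_j}\,\mathbb E\sum_{\substack{Q\subseteq F\\|Q|>m_j/2}}2^j\,64^{-|Q|}\le2^{j+1-m_j}.$$

By Markov's inequality, except for a set of $W$ of probability at most $2^{j+2-m_j}$, the event $|F\cap F'|\le m_{j+1}$ has conditional probability at least $1/2$. Let $\nu_{j+1}$ be the law of $F'\setminus W$, given $W$ and this event.

Since $F'\setminus W\subseteq F\cap F'$, this set is $(j+1)$-reduced. Since $F$ is independent of $W$, we have $\nu_{j+1}\{G\supseteq Q\}\le2\nu_j\{F\supseteq Q\}$. Summing the failure probabilities over $j<J$ completes the proof. ∎
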